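# Reconstruction of (0,1)-matrices with small perimeter from several projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the reconstruction of a (0,1)-matrix with many neighboring ones, or equivalently with small perimeter, from line sums in a fixed set of $k\ge2$ lattice directions. We prove that every $m\times n$ matrix with entries in $[0,1]$ and total variation $P$ can be rounded to a (0,1)-matrix of perimeter $O(P+m+n)$, with every line sum changing by less than $k$. The constant depends only on the directions, and for rational input the rounding takes polynomial time. For consistent data that include positive row and column sums, this gives a constant-factor approximation of the minimum perimeter, with error at most $k-1$ on each line. It also follows that every $[0,1]$-valued function of bounded variation on a square has exactly the same projections, in finitely many given rational directions, as a set of finite perimeter.

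*Keywords:* Discrete tomography; Linear programming; Approximation algorithm; Total variation

## 1. Introduction

Let $\Gamma=\{1,\dots,m\}\times\{1,\dots,n\}$ and $N=m+n$. We identify an $m\times n$ matrix with a function on $\mathbb Z^2$ that vanishes outside $\Gamma$. Fix a set $D=\{d_1,\dots,d_k\}$ of $k\ge2$ pairwise nonparallel primitive integer vectors. Let $\pi_i:\mathbb Z^2\to\mathbb Z$ be a surjective linear form with $\pi_i(d_i)=0$. The sets $\pi_i^{-1}(t)$ are the *lines* of direction $i$, and the line sums of a finitely supported function $v$ are
$$R_iv(t)=\sum_{\pi_i(x)=t}v(x).$$

A basic task in discrete tomography is to find, among the (0,1)-matrices with given line sums, one that resembles a solid object. A classical requirement is hv-convexity, which means that the ones in each row and each column form a single run. Given row and column sums, a connected hv-convex matrix can be found in polynomial time if there is one [2]. Without connectivity the existence problem is NP-complete [16].

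Dahl and Flatberg [6] proposed to maximize instead the number of neighboring ones,
$$f(u)=\sum_{xy}\min\{u(x),u(y)\},$$
where $xy$ runs over the edges of the square grid. Define the *total variation*
$$P(u)=\sum_{xy}|u(x)-u(y)|.$$
For a (0,1)-matrix this is the *perimeter*, and it is twice the total number of runs in rows and columns. If the entries of $u$ have sum $\tau$, then
$$f(u)=2\tau-\tfrac12P(u). \tag{1}$$
Thus their problem asks for a reconstruction of least perimeter. Its linear programming relaxation minimizes $P$ over the matrices with entries in $[0,1]$ and the given line sums. They obtained good computational results by Lagrangian relaxation, first for two directions [6] and then for more [7].

For two directions, van Dalen gave lower bounds on the perimeter [8]. For monotone row and column sums she also constructed solutions whose horizontal boundary has linear length [9]. For three or more directions it is NP-complete to decide whether any reconstruction exists [10], so an efficient algorithm must tolerate errors unless P = NP. Packing and covering relaxations were studied in [11]. Hajdu and Tijdeman [14] and Batenburg, Fortes and Tijdeman [3] obtained errors that are independent of the size of the matrix, by rounding in the manner of Beck and Fiala [4]. These guarantees concern the line sums only. Such a rounding may turn a constant gray area into a pattern whose perimeter is proportional to its area.

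In this paper we show that bounded errors and a nearly minimal perimeter can be had together, for any fixed $D$. Our main result, Theorem 5.1, states that for every $u:\Gamma\to[0,1]$ there is a (0,1)-matrix $X$ with
$$|R_iX(t)-R_iu(t)|<k\quad\text{for all }i,t,\qquad P(X)\le C_D\,(P(u)+m+n). \tag{2}$$
For rational $u$ it can be found in polynomial time. In particular, if the data come from an hv-convex matrix, we can compute a matrix with $O(m+n)$ runs that fits every line sum to within $k-1$. We know of no earlier bound of this kind for $k\ge3$.

The result also has a continuous form. Gutmann, Kemperman, Reeds and Shepp [12] proved that a density with values in $[0,1]$ has the same projections, in finitely many given directions, as some set. For a density of bounded variation on a square, and for rational directions, we show that the set can be chosen to have finite perimeter.

The proof uses several known ideas: passing to level sets by the coarea formula (see [5]), iterated rounding of basic solutions [4], and the description of switching components by polynomials [13]. We also reserve small regions in advance and use them to cancel errors that arise later. This is in the spirit of the absorbing method [15].

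Section 2 divides the lines into bands and shows how to correct errors by fractional changes. Section 3 gives a rounding whose errors have vanishing moments in each band. Section 4 shows how a small binary pattern absorbs such an error. These parts are combined in Section 5, and Section 6 contains the consequences.

## 2. Bands and boxes

All functions on $\mathbb Z$ and $\mathbb Z^2$ have finite support. Constants in $O(\cdot)$ and $\lesssim$ depend only on $D$ unless we say otherwise. We write $\|v\|$ for the $\ell_1$-norm and $v(A)$ for the sum of $v$ over a set $A$. We put $P(A)=P(1_A)$, and $\operatorname{var}(e)=\sum_t|e(t+1)-e(t)|$ for a function $e$ on $\mathbb Z$.

A unimodular change of coordinates makes $d_i=(1,0)$ and turns $\pi_i$ into the second coordinate. We call these coordinates *adapted* to direction $i$. In them the lines of direction $i$ are rows. The change alters $P$ by a bounded factor. It follows that
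$$\operatorname{var}(R_iv)\lesssim P(v),\qquad \big\|R_i|v|\big\|_\infty\lesssim P(v). \tag{3}$$
Since every row and column sum of $|v|$ is at most $P(v)$, restricting $v$ to a rectangle increases $P$ by at most a constant factor. We often use the coarea formula $P(g)=\int_0^\infty P(\{g>t\})\,dt$ for $g\ge0$, which holds edge by edge.

We write $v\equiv w$ if $v$ and $w$ have the same line sums in all $k$ directions. Let $T^a$ be translation by $a$, let $T_j=T^{d_j}$, and let $\xi,\zeta$ be the translations by $(1,0)$ and $(0,1)$. The operator $1-T_j^b$ annihilates all line sums of direction $j$. Hence, for any integers $b_j$,
$$\prod_j(1-T_j^{b_j})\,v\equiv0,\qquad\text{and}\qquad \prod_{j\ne i}(1-T_j^{b_j})\,v\equiv0\ \text{ if }R_iv=0. \tag{4}$$

A *band* $I$ is a set of consecutive lines of one direction $i$, and its *width* $|I|$ is their number. We regard a band both as an interval of indices and as a set of points. Inside a band we use adapted coordinates, and $P_I(v)$ is the variation of $v$ over the adapted edges with both ends in $I$. A *band system* is a partition into bands, for each $i$, of the smallest interval containing $\pi_i(\Gamma)$. Its total width is $O(N)$.

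**Lemma 2.1.** *Let $g:\Gamma\to[0,1]$, $0<\eta\le\frac12$, and let $L_0\ge2$ be an integer. Write $a_I$ for the sum of $g$ on the first line of a band $I$. There is a band system in which every band is either a single line or is* wide, *meaning that*
$$|I|\ge L_0,\qquad |I|+P_I(g)\le\eta a_I .$$
*Every line sum of $g$ in $I$ lies between $a_I/2$ and $2a_I$, and $\sum_Ia_I\lesssim (L_0/\eta)(P(g)+N)$.*

**Proof.** Scan the lines of each direction in order. At the first unused line, with sum $a$, consider the longest band $I$ starting there with $|I|+P_I(g)\le\eta a$. Accept it if it exists and has width at least $L_0$. Otherwise accept the single line. In a wide band the line sums differ from $a$ by at most $P_I(g)\le a/2$. They are therefore positive, and the band stays in the prescribed interval.

Let $I^+$ be an accepted band extended by the next $L_0$ lines. In both cases $\eta a_I<|I^+|+P_{I^+}(g)$. A line belongs to at most $L_0+1$ extended bands, and summation gives the bound. □

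Let $H$ be the least common multiple of the numbers $|\det(d_i,d_j)|$, $i\neq j$. We call $e:\mathbb Z\to\mathbb R$ *balanced* if $\sum_te(t)\zeta^t$ is divisible by $(1-\zeta^H)^{k-1}$. This is equivalent to the $(k-1)H$ moment conditions
$$\sum_{t\in r+H\mathbb Z}t^pe(t)=0\qquad(0\le r<H,\ \ 0\le p\le k-2). \tag{5}$$
A balanced function supported at one point is zero. We say that $v$ *realizes $e$ in direction $i$* if $R_iv=e$ and $R_jv=0$ for $j\ne i$.

**Lemma 2.2.** *Let $e$ be balanced and supported in a band $J$ of direction $i$ and width $s$. Then $e$ is realized by a function $v$ supported in $[-Cs,Cs]\times J$, where $C=O(1)$, with $\|v\|_\infty\lesssim\|e\|_\infty/s$ and $P(v)\lesssim\operatorname{var}(e)$.*

**Proof.** For $0\le p<k$ let $e_p=e/(1-\zeta^H)^p$, which is supported in $J$. For $p\ge1$ and $t\le\max J+1$ we have $e_p(t)=\sum_{r=0}^se_{p-1}(t-rH)$. Hence
$$\|e_p\|_\infty\lesssim s^p\|e\|_\infty,\qquad \operatorname{var}(e_p)\lesssim s^p\operatorname{var}(e).$$
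Let $\varphi$ be the convolution of $k+1$ uniform distributions on $\{0,\dots,s-1\}$. For $p\le k$ we have $\|(1-\xi)^p\varphi\|\lesssim s^{-p}$ and $\|(1-\xi)^p\varphi\|_\infty\lesssim s^{-p-1}$.

For $j\ne i$, some integer multiple of $d_j$ has the form $(\alpha_j,H)$. Put
$$v=\prod_{j\ne i}(1-\xi^{\alpha_j}\zeta^H)\,(\varphi\otimes e_{k-1}).$$
This function realizes $e$. It has the required support, since $e_{k-1}$ vanishes beyond $\max J-(k-1)H$. Write each factor as $(1-\zeta^H)+\zeta^H(1-\xi^{\alpha_j})$ and expand. Then $v$ is a sum of $O(1)$ signed translates of the functions $((1-\xi)^p\varphi)\otimes e_p$. Both estimates follow, using $\|e\|_\infty\le\operatorname{var}(e)$. □

We now fix some constants, valid in all $k$ adapted coordinate systems. Let $\Lambda$ be an integer larger than the constant $C$ of Lemma 2.2 and than the absolute value of every coordinate of every $d_j$. Choose $\gamma>0$ so that both coordinates of $\sum_jb_jd_j$ have absolute value at most $L/3$ whenever all $|b_j|\le\gamma L$. Put
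$$\kappa=\min\{2^{-k-3}\gamma,\ 1/(4H)\},\qquad L_1=\max\{\lceil1/\gamma\rceil,\ 2H\}.$$

In a band $I$ of width $L$, the *box* at $x\in\mathbb Z$ is $Q(x)=[x-2\Lambda L,x+2\Lambda L]\times I$. Its *core* is $[x-\Lambda L,x+\Lambda L]\times I$. The box is *flat* for a set $G$ if $\{x\}\times I\subseteq G$ and at most $\kappa L$ edges inside the box join $G$ to its complement.

In a flat box, every row without such an edge lies in $G$. There is at least one such row, so every column without such an edge also lies in $G$. Thus $Q(x)\setminus G$ is contained in the intersection of at most $\kappa L$ rows with at most $\kappa L$ columns. In particular, it has at most $\kappa L$ points on any line of any direction.

Suppose that $G$ has $a$ points on the first line of $I$. At least $a-P_I(G)$ columns of the band then lie in $G$, and each edge belongs to at most $5\Lambda L$ boxes. Therefore
$$\#\{x:\ Q(x)\text{ is flat for }G\}\ \ge\ a-(6\Lambda/\kappa)P_I(G). \tag{6}$$

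The next lemma moves a function away from the holes of a box.

**Lemma 2.3.** *Let $Q$ be a box in a band of width $L\ge L_1$, and let $G\subseteq Q$. Assume that at most $L$ edges join $G$ to $Q\setminus G$, and that $Q\setminus G$ has at most $2\kappa L$ points on every line. For every $v$ supported in the core there is $v^*\equiv v$, supported in $G$, with*
$$\|v^*\|_\infty\lesssim L^{-1}\max_j\big\|R_j|v|\big\|_\infty,\qquad P(v^*)\lesssim P(v)+L\|v\|_\infty .$$

**Proof.** By splitting $v$ in two and using a point reflection, we may assume that $v$ is supported in the set $Q_0$ formed by the first $\lceil L/2\rceil$ rows of the core. Orient all $d_j$ so that their second coordinates are nonnegative. Let $\ell=\lfloor\gamma L\rfloor$, and let $b$ be uniformly distributed on $\{1,\dots,\ell\}^k$. For $x\in Q_0$ put
$$\omega_b(x)=\prod_{\emptyset\ne S\subseteq\{1,\dots,k\}}1_G\Big(x+\sum_{j\in S}b_jd_j\Big),\qquad \omega(x)=\mathbb E\,\omega_b(x).$$
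All these points lie in $Q$. If we fix all coordinates of $b$ except one with index in $S$, the corresponding point moves on a line. Each factor therefore vanishes with probability at most $2\kappa L/\ell$, and so $\omega\ge\frac12$.

Put $v_b=v\omega_b/\omega$ and
$$v^*=\mathbb E\Big[\Big(1-\prod_j(1-T_j^{b_j})\Big)v_b\Big].$$
Since $\mathbb E\,v_b=v$, (4) gives $v^*\equiv v$. The definition of $\omega_b$ shows that $v^*$ is supported in $G$. Moreover,
$$|v^*(y)|\le2\sum_{S\ne\emptyset}\mathbb E\,\Big|v\Big(y-\sum_{j\in S}b_jd_j\Big)\Big|,$$
and averaging over one $b_j$ in each term gives the first estimate. The functions $\omega_b$ and $\omega$ have variation $O(L)$ inside $Q_0$. Hence so does $\omega_b/\omega$, which is bounded by 2. This gives $P(v_b)\lesssim P(v)+L\|v\|_\infty$ and the second estimate. □

**Proposition 2.4.** *Let $I$ be a wide band for $g$, where $\eta\le\kappa/(12\Lambda)$ and $L_0\ge L_1$. Every balanced $e$ supported in $I$ is realized by a function $v$ supported in $I$ such that $P(v)\lesssim\operatorname{var}(e)$ and, at every point,*
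$$|v|\lesssim(\|e\|_\infty/a_I)\,g .$$

**Proof.** Let $L=|I|$. Consider the pairs $(t,x)\in(0,1)\times\mathbb Z$ for which $Q(x)$ is flat for $\{g>t\}$. By (6) and the coarea formula, they have total measure at least $a_I/2$.

For each pair, translate the function of Lemma 2.2 along the band into the core of $Q(x)$ and apply Lemma 2.3. The result realizes $e$ and is supported in $Q(x)\cap\{g>t\}$. It has maximum norm $O(\|e\|_\infty/L)$ and variation $O(\operatorname{var}(e))$. Let $v$ be the average over all pairs. A point $y$ lies in $Q(x)\cap\{g>t\}$ for a set of pairs of measure at most $5\Lambda Lg(y)$, which proves the pointwise bound. □

## 3. Rounding with balanced errors

We first round at a single scale $s$, allowing errors of order $s$. An entry is *fractional* if it is not an integer.

**Lemma 3.1.** *Let $g$ take values in $[0,1]$, let $s=4^\rho$ with $\rho\ge0$ an integer, and let $M\ge1$ linear functionals be given. There is a $[0,1]$-valued function $w$, vanishing where $g$ vanishes, with the following properties.*

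1. *The functionals have the same values on $w$ as on $g$.*
2. *$\|R_i(w-g)\|_\infty\lesssim s$ for all $i$.*
3. *Both $P(w)$ and the number of fractional entries of $w$ are $O(P(g)+\|g\|/s+Ms)$.*

**Proof.** By averaging over shifts, we find a partition into $s\times s$ squares $Q$ with $\sum_QP(g1_Q)\le P(g)+4\|g\|/s$. Start with $w=g$ and declare active all squares meeting its support.

We perform rounds $r=0,\dots,\rho$. At the start of round $r$ the active squares have side $4^{-r}s$, and $w$ is binary on all other squares. Let $\Phi_r=\sum_QP(w1_Q)$, summed over all squares, and let $\delta_r=2^{-r}s$.

On each active square write
$$w1_Q=\sum_Ey_{Q,E}1_E,\qquad y_{Q,E}\ge0,\qquad\sum_Ey_{Q,E}=1,$$
where $E$ runs over the level sets of $w1_Q$, possibly including the empty set. By the coarea formula, $\sum_Ey_{Q,E}P(E)=P(w1_Q)$. Put
$$\nu_i(t)=\sum_{Q,E}y_{Q,E}\,|R_i1_E(t+1)-R_i1_E(t)|.$$
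By (3), $\sum_t\nu_i(t)\lesssim\Phi_r$. We can therefore divide the relevant lines of direction $i$ greedily into $O(1+\Phi_r/\delta_r)$ intervals $[t_1,t_2]$ with $\sum_{t_1\le t<t_2}\nu_i(t)\le\delta_r$.

Now regard the $y_{Q,E}$ as nonnegative variables with sum 1 in each active square. Require the following quantities to keep their present values:

- the $M$ functionals;
- for each interval, the line sum $R_iw(t_1)$ and the sum $\sum_{t_1\le t<t_2}\nu_i(t)$.

Choose a vertex of this polytope that minimizes $\sum y_{Q,E}P(E)$, and update $w$. This does not increase $\sum_QP(w1_Q)$. Within an interval, the line sums of the active part differ from the first one by at most $\delta_r$, both before and after the update. Hence no line sum changes by more than $2\delta_r$.

At a vertex there are no more positive variables than equations. So only $O(M+\Phi_r/\delta_r)$ squares have more than one positive variable. All other squares become inactive. If $r<\rho$, cut each remaining square into 16 equal active squares. This gives
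$$\Phi_{r+1}\le\big(1+O(2^{-r})\big)\Phi_r+O(4^{-r}Ms).$$
Consequently $\Phi_\rho\lesssim\Phi_0+Ms$. In the last round the active squares are single points and $\delta_\rho\ge1$, so $O(M+\Phi_\rho)$ fractional entries remain. Each line sum has changed by at most $\sum_r2\delta_r\le4s$. □

For $u:\Gamma\to[0,1]$ put $\mu_u=\min\{u,1-u\}$.

**Proposition 3.2.** *There is a constant $C_0$ with the following property. Given $u:\Gamma\to[0,1]$ and a band system, put*
$$\Theta=P(u)+N+\sum_J\mu_u(J)/|J|.$$
*Then there is $w:\Gamma\to[0,1]$, equal to $u$ wherever $u$ is 0 or 1, such that:*

1. *$P(w)+|B|\lesssim\Theta$, where $B$ is the set of fractional entries of $w$.*
2. *For each band $J$, of direction $i$, the restriction $e_J$ of $R_i(u-w)$ to $J$ is balanced and $\|e_J\|_\infty\le C_0|J|$. Moreover, $\sum_J\operatorname{var}(e_J)\lesssim\Theta$.*
3. *There is a set $F\subseteq\Gamma\setminus B$ with $P(F)\lesssim\Theta$ such that $|w-u|\ge\frac13$ on $F$ and $|w-u|\le2\mu_u$ outside $F\cup B$. Every line $\lambda$ of a band $J$ satisfies*
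$$\mu_u(\lambda)\le|F\cap\lambda|+|B\cap\lambda|+C_0|J|. \tag{7}$$

**Proof.** Choose $t\in[\frac13,\frac23]$ such that $u_0=1_{\{u>t\}}$ has $P(u_0)\le3P(u)$. The function $h=|u-u_0|$ satisfies $\mu_u\le h\le2\mu_u$. For $x\in\Gamma$, let $s(x)$ be the largest power of 4 that is at most the width of each of the $k$ bands through $x$. For $\sigma=\pm1$, let $g_{\sigma,s}$ be the restriction of $h$ to the points where $u-u_0$ has sign $\sigma$ and $s(x)=s$. These functions have disjoint supports, and $\sum\|g_{\sigma,s}\|/s\lesssim\Theta$.

We also have $\sum P(g_{\sigma,s})\lesssim\Theta$. Indeed, separating the signs of $u-u_0$ adds no variation. Separating the values of $s$ adds variation only on edges whose ends lie in different bands of some direction. Each end of such an edge lies on one of the first or last $O(1)$ lines of its band. The sum of $h$ on any line of $J$ is at most $h(J)/|J|$ plus the variation of $R_ih$ within $J$. Summing over $J$ and using (3) proves the claim.

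Apply Lemma 3.1 at scale $s$ to each nonzero $g_{\sigma,s}$, obtaining $w_{\sigma,s}$. As functionals take the moments (5) of the line sums on each band of width at least $s$. If $M_s$ is their number, then $\sum_ssM_s\lesssim N$. Put
$$w=u_0+\sum_{\sigma,s}\sigma w_{\sigma,s},\qquad F=\Big\{x:\sum_{\sigma,s}w_{\sigma,s}(x)=1\Big\}.$$
The function $w$ takes values in $[0,1]$ and agrees with $u$ where $u$ is binary. Assertion 1 follows from Lemma 3.1, and so does $P(F)\le\sum P(w_{\sigma,s})+4|B|\lesssim\Theta$.

A band $J$ meets the support of $g_{\sigma,s}$ only if $s\le|J|$. Each such scale contributes a balanced error of size $O(s)$ on $J$, and these sizes sum to $O(|J|)$. This proves (7) and the first part of assertion 2. Also
$$\sum_J\operatorname{var}(e_J)\le\sum_i\operatorname{var}(R_i(u-w))+2\sum_J\|e_J\|_\infty\lesssim\Theta.$$
Finally, $w=1-u_0$ on $F$ and $w=u_0$ outside $F\cup B$. □

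The entries of $u$ may all be very close to 0 or 1, which leaves little room for local changes. We now create such room without altering any line sum.

**Proposition 3.3.** *Let $u:\Gamma\to[0,1]$ and $\Theta_0=P(u)+N$. There are a function $u':\Gamma\to[0,1]$ with $u'\equiv u$ and sets $F,B\subseteq\Gamma$ such that*
$$P(u')+P(F)+|B|\lesssim\Theta_0,\qquad \tfrac1{12}\le u'\le\tfrac{11}{12}\ \text{ on }F,$$
*and every line $\lambda$ satisfies*
$$\mu_{u'}(\lambda)\lesssim|F\cap\lambda|+|B\cap\lambda|+1. \tag{8}$$

**Proof.** Apply Lemma 2.1 to $g=\mu_u$, with $L_0=L_1$ and a sufficiently small constant $\eta$. Since $P(\mu_u)\le P(u)$, the resulting system has $\Theta\lesssim\Theta_0$. Take $w,F,B$ and the errors $e_I$ from Proposition 3.2.

On a single line $e_I=0$. On a wide band $\|e_I\|_\infty\le C_0\eta a_I$. Realize each of these errors by Proposition 2.4, and let $v$ be the sum of the resulting functions. Then $w+v\equiv u$ and $P(v)\lesssim\Theta_0$. A point lies in at most $k$ bands, so $|v|\le\mu_u/2$ if $\eta$ is small enough. Hence $u+v$ takes values in $[0,1]$, and so does
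$$u'=\tfrac12\big((u+v)+w\big)\equiv u.$$

At a point of $F$ with $w=1$ we have $u\le\frac23$, so $u+v\le\frac56$ and $\frac12\le u'\le\frac{11}{12}$. The case $w=0$ is symmetric.

Outside $F\cup B$ we have $\mu_{u'}\le|u'-w|\le2\mu_u$. It therefore suffices to prove (8) with $\mu_u$ on the left. For a band consisting of one line this is (7). In a wide band $C_0|I|\le2C_0\eta\,\mu_u(\lambda)\le\mu_u(\lambda)/2$, so the last term of (7) can be moved to the left. □

## 4. Absorbing a balanced error

The corrections of Proposition 2.4 are fractional. We now construct corrections that are almost binary. We measure this by the *cost*
$$c(v)=P(v)+\sum_x\operatorname{dist}(v(x),\mathbb Z),$$
which is subadditive and invariant under translation and change of sign.

Suppose that $v$ is supported in a square of side $O(L)$ and has line sums $O(L)$. In coordinates adapted to direction $j$, fix a column $x_0$ meeting the square. Define $Z_jv$ by replacing each row of $v$, with sum $r$, by the row with entries
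$$\operatorname{sign}(r)\min\{1,\max\{0,|r|-p\}\}$$
in the columns $x_0+p$, $p\ge0$. Each new row is a single signed run with at most one fractional entry. The $\ell_1$-distance between two new rows is the absolute difference of their sums. So $Z_jv$ is supported within distance $O(L)$ of the square, and
$$R_jZ_jv=R_jv,\quad\|Z_jv\|_\infty\le1,\quad\|(1-T_j)Z_jv\|\lesssim L,\quad c(Z_jv)\lesssim P(v)+L. \tag{9}$$

The following lemma treats all directions at once. It allows entries outside $[0,1]$.

**Lemma 4.1.** *Let $v$ be supported in a square of side $L$, with $\|v\|_\infty\le1$. Then $v\equiv z+z'$, where both functions are supported within distance $O(L)$ of the square, $z'$ is integer-valued, and*
$$\|z\|_\infty\lesssim1,\qquad c(z)\lesssim P(v)+L,\qquad P(z')\lesssim L.$$

**Proof.** Let the square be $[0,L)^2$. We alternate two steps. Every function constructed in them is supported within distance $O(L)$ of the square.

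*Smoothing.* We show that $v\equiv z+v_1$, where $z$ satisfies the stated bounds and $P(v_1)\lesssim L$, however large $P(v)$ may be. Put
$$A_j=\frac1L\sum_{b=0}^{L-1}T_j^b,\qquad A_S=\prod_{j\in S}A_j,\qquad U=\prod_j(1-A_j),\qquad U_i=\prod_{j\ne i}(1-A_j).$$
By (4), $Uv\equiv0$ and $U_i(v-Z_iv)\equiv0$. Expansion gives
$$1-\sum_iU_i+(k-1)U=\sum_{|S|\ge2}(-1)^{|S|}(|S|-1)A_S.$$
Therefore $v\equiv\sum_iZ_iv+y$, where
$$y=\sum_i(U_i-1)Z_iv+\sum_{|S|\ge2}(-1)^{|S|}(|S|-1)A_Sv.$$
Averaging increases neither the norms nor $P$, so $\|y\|_\infty\lesssim1$ and $P(y)\lesssim P(v)+L$.

The function $y$ is a sum of $O(1)$ signed terms of two kinds: $A_SZ_iv$ with $S\neq\emptyset$ and $i\notin S$, and $A_Sv$ with $|S|\ge2$. We have $(1-T_j)A_j=(1-T_j^L)/L$ and $\|Z_iv\|\le\|v\|\le L^2$. Together with (9), this shows that each term $y'$ satisfies $\|(1-T_j)y'\|\lesssim L$ for at least two indices $j$. The vectors $(H,0)$ and $(0,H)$ are integer combinations of any two of the $d_j$. Hence
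$$\|(1-\xi^H)y\|+\|(1-\zeta^H)y\|\lesssim L.$$
Let $v_1$ be the average of the translates of $y$ by the vectors in $\{0,\dots,H-1\}^2$. Then $P(v_1)\lesssim L$ and $\|y-v_1\|\lesssim P(y)$. We take $z=\sum_iZ_iv+(y-v_1)$.

*Shrinking.* Consider the ideal of $\mathbb Q[\xi^{\pm1},\zeta^{\pm1}]$ generated by the $k$ products $\prod_{j\ne i}(1-T_j)$. At a common complex zero, at least two of the monomials $T_j$ equal 1, and therefore $\xi^H=\zeta^H=1$. By the Nullstellensatz, the ideal contains powers of $1-\xi^H$ and of $1-\zeta^H$. So there is a constant $q$ such that every monomial is congruent to a linear combination of the $\xi^a\zeta^b$ with $0\le a,b<q$.

Assume $L\ge2q$ and put $h=\lfloor L/(2q)\rfloor$. Cut $v_1$ into $h\times h$ blocks, so that $v_1=\sum_\alpha T^{h\alpha}v_\alpha$. Here $\alpha$ runs over a bounded subset of $\mathbb Z^2$, and each $v_\alpha$ is supported in $[0,h)^2$ with $P(v_\alpha)\lesssim L$. Reduce each $T^\alpha$ modulo the ideal, and substitute $\xi^h,\zeta^h$ for $\xi,\zeta$ in the resulting identities. We obtain
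$$v_1=\tilde v+\sum_i\prod_{j\ne i}(1-T_j^h)\,w_i,$$
where $\tilde v$ is supported in $[0,qh)^2$ and $P(\tilde v),P(w_i)\lesssim L$.

By (3) the line sums of $w_i$ are $O(L)$. By (4) we may replace $w_i$ by $Z_iw_i$, which has cost $O(L)$. Since $\int_0^1P(\lfloor\tilde v+t\rfloor)\,dt=P(\tilde v)$, we can choose $t\in[0,1)$ with $P(\lfloor\tilde v+t\rfloor)\le P(\tilde v)$. Put $v_2=\tilde v-\lfloor\tilde v+t\rfloor$. Then
$$v_1\equiv z_1+v_2,\qquad c(z_1)\lesssim L,\qquad\|v_2\|_\infty\le1,\qquad P(v_2)\lesssim L,$$
and $v_2$ is supported in $[0,\lfloor L/2\rfloor)^2$.

*Iteration.* Repeat both steps with $v_2$ and $\lfloor L/2\rfloor$. Stop when the side is less than $2q$, at which point the remainder has cost $O(1)$. The bound on $P(v_1)$ does not involve $P(v)$, so the constants do not grow from one iteration to the next. The costs form a geometric series, and all parts other than the first $z$ add up to a function $z''$ of cost $O(L)$.

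Let $z'$ be obtained by rounding each entry of $z''$ to a nearest integer. Then $P(z')\lesssim L$. The difference $z''-z'$ is bounded by $\frac12$ and has $\ell_1$-norm $O(L)$, so it can be added to $z$. □

To restore the bounds 0 and 1, we place the positive pieces on a background of zeros and the negative pieces on a background of ones. It is essential that the background can be chosen before the error is known.

**Proposition 4.2.** *Let $J$ be a band of direction $i$ with width $s$ and first line $t_0$. There are a rectangle $\Omega=[-C_1s,C_1s]\times[t_0,t_0+C_1s]$, with $C_1=O(1)$, and a pattern $\chi:\Omega\to\{0,1\}$ with $P(\chi)\lesssim s$, that have the following property. For every balanced $e$ supported in $J$ with $\|e\|_\infty\le C_0s$, there is $\chi_e:\Omega\to[0,1]$ such that $\chi_e-\chi$ realizes $e$ in direction $i$ and*
$$c(\chi_e)\lesssim\operatorname{var}(e)+s.$$

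**Proof.** Let $t_0=0$, and orient $d_j$ for $j\ne i$ so that its second coordinate is positive. Realize $e$ by the function $v$ of Lemma 2.2. Since $\|v\|_\infty\lesssim1$, we may apply Lemma 4.1 to $v$ divided by a constant integer and then multiply back. This gives $v\equiv z+z'$ with the bounds of that lemma, where $L=O(s)$.

Put $V=\prod_{j\ne i}(1-T_j^h)$. By (4),
$$v\equiv y+y',\qquad y=VZ_iv+(1-V)z,\qquad y'=(1-V)z'.$$
The function $Z_iv$ is supported in $J$, and each term of $1-V$ raises the row index by at least $h$. If $h$ is a sufficiently large constant multiple of $s$, then $y$ and $y'$ are supported in a fixed rectangle $\Omega_0=[-Cs,Cs]\times[0,Cs]$.

The bounded function $y$ is a signed sum of $O(1)$ layers $\min\{1,\max\{0,\pm y-r\}\}$, $r=0,1,\dots$. The integer-valued function $y'$ is a signed sum of the indicators of the connected components of the sets $\{\pm y'\ge r\}$, $r=1,2,\dots$. The perimeters of these components sum to $P(y')\lesssim s$. Hence
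$$y+y'=\sum_p\sigma_pz_p,\qquad\sigma_p=\pm1,\quad0\le z_p\le1,$$
$$\sum_pc(z_p)\lesssim\operatorname{var}(e)+s,\qquad\sum_p\ell_p\le C's,$$
where $\ell_p$ is the side of a smallest square containing the support of $z_p$, and $C'=O(1)$ is an integer.

Choose positive integer multiples of $d_1,\dots,d_k$ whose subset sums $d_S$ are all distinct. Choose an integer $M\ge2$ such that the vectors $d_S$ and $Md_S$, $S\ne\emptyset$, are all distinct. Put $\Delta=2^{k+1}C's$ and consider the integer intervals
$$\mathcal B_{+1}=[b_0,b_0+\Delta],\qquad\mathcal B_{-1}=[Mb_0,Mb_0+\Delta].$$
For $S\ne\emptyset$, let $\Omega_{\sigma,S}$ be the smallest rectangle containing $\Omega_0+bd_S$ for all $b\in\mathcal B_\sigma$. Its sides are $O(s)$, independently of $b_0$. If $b_0$ is a large constant multiple of $s$, these rectangles are pairwise disjoint. They lie in nonnegative rows, and hence in a rectangle $\Omega$ of the stated form.

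Let $\chi=1$ on those $\Omega_{\sigma,S}$ with $\sigma(-1)^{|S|}=1$, and let $\chi=0$ elsewhere. This pattern does not depend on $e$.

Treat the pieces in order of nonincreasing $\ell_p$. Choose $b_p\in\mathcal B_{\sigma_p}$ such that, for each $S\neq\emptyset$, the support of $T^{b_pd_S}z_p$ misses the earlier translates in $\Omega_{\sigma_p,S}$. An earlier piece $p'$ excludes at most $2\ell_{p'}$ values for each $S$. At most $\Delta$ values are excluded in all, so a choice exists. Now put
$$\chi_e=\chi-\sum_p\sum_{S\ne\emptyset}\sigma_p(-1)^{|S|}\,T^{b_pd_S}z_p.$$
The translates have disjoint supports. They are subtracted where $\chi=1$ and added where $\chi=0$, so $0\le\chi_e\le1$. By (4), $\chi_e-\chi\equiv\sum_p\sigma_pz_p\equiv v$. The cost bound follows by subadditivity. □

We call $\Omega$, with its pattern, a *pad* for $J$. A pad may be translated along $d_i$. By a point reflection, there is also a pad that starts at the last line of $J$ and extends toward smaller indices.

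## 5. The rounding theorem

We can now prove the main result.

**Theorem 5.1.** *Let $D$ be a fixed set of $k\ge2$ pairwise nonparallel primitive vectors in $\mathbb Z^2$. There is a constant $C_D$ such that for every $m\times n$ matrix $u$ with entries in $[0,1]$ there is an $m\times n$ (0,1)-matrix $X$ with*
$$\|R_i(X-u)\|_\infty<k\quad(i=1,\dots,k),\qquad P(X)\le C_D\,(P(u)+m+n).$$
*If $u$ is rational, such a matrix can be computed in deterministic polynomial time.*

**Proof.** Let $\Theta_0=P(u)+N$, and take $u',F,B$ from Proposition 3.3. Let $\varepsilon>0$ be small. Until we fix it at the end of Step 2, implied constants do not depend on $\varepsilon$.

Apply Lemma 2.1 to $g=1_F$, with $\eta=\varepsilon^2$ and $L_0=\max\{L_1,\lceil1/\varepsilon\rceil\}$. Divide each wide band $I$, of width $L$, into at most $1/\varepsilon$ *subbands* with widths between $\varepsilon L$ and $4\varepsilon L$. A pad for a subband has sides $O(\varepsilon L)$. For small $\varepsilon$, one of its two orientations lies in $I$, and its translate $\Omega(x)$ by $(x,0)$ lies in the core of $Q(x)$.

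We shall install one pad for each subband while preserving all line sums. We treat the wide bands of all directions together, in order of nonincreasing width, and the subbands of each band in turn.

*Step 1: Finding room for a pad.* Suppose that we are treating a subband of $I$, and put $L=|I|$ and $a=a_I$. Let $E$ be the union of the pads already installed. Call $x$ *admissible* if

- (i) $Q(x)$ is flat for $F\setminus E$;
- (ii) $\Omega(x)$ is disjoint from $E$;
- (iii) $Q(x)$ is disjoint from the boxes previously chosen for $I$.

We shall always choose an admissible $x$. The chosen boxes of one direction are then disjoint, so every point lies in at most $k$ chosen boxes. We claim that at least $a/2$ positions are admissible.

Consider an earlier pad that meets $I$. Let $Q'$ be its box and $L'\ge L$ the width of its band. Suppose first that this band has a direction different from that of $I$. The index of the first line $\lambda$ of $I$ differs by at most $L'$ from that of a line through the core of $Q'$. By the choice of $\Lambda$, all points of $\lambda$ in the band of $Q'$ belong to $Q'$. There are at least $\lfloor L'/H\rfloor\ge L'/(2H)$ of them, and by flatness at most $\kappa L'$ lie outside $F$. Thus
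$$|\lambda\cap F\cap Q'|\ge L'/(4H).$$
Since $|\lambda\cap F|=a$, the widths $L'$ belonging to these pads sum to at most $4Hka$. The other earlier pads meeting $I$ were chosen for $I$ itself, and their widths sum to at most $L/\varepsilon\le\varepsilon a$.

So $\sum L'\lesssim a$ over all earlier pads meeting $I$, and each such pad has diameter and perimeter $O(\varepsilon L')$. It follows that $E$ covers $O(\varepsilon a)$ points of $\lambda$ and that $P_I(F\setminus E)\lesssim\varepsilon a$. By (6), condition (i) holds for at least $a-O(\varepsilon a)$ positions. Since $L\le L'$, each earlier pad meets $\Omega(x)$ for only $O(\varepsilon L')$ positions, so (ii) excludes $O(\varepsilon a)$ of them. Condition (iii) excludes $O(L/\varepsilon)=O(\varepsilon a)$ more. This proves the claim for small $\varepsilon$.

An admissible pad lies in $\Gamma$. Indeed, by (i) the box has columns contained in $F$ on both sides of its core, and $\Gamma$ is the set of lattice points of a convex region.

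*Step 2: Installing the pads.* We maintain a function $\hat u\equiv u$ with values in $[0,1]$, initially $u'$. Choose the admissible $x$ for which the variation of $\hat u$ over the edges inside $\Omega(x)$ is least. An edge lies in $O(\varepsilon L)$ of the sets $\Omega(x)$, and $L\le\varepsilon^2a$. Hence this least variation is $O(\varepsilon^3P_I(\hat u))$.

Let $\chi$ be the pattern of the pad, and put
$$v=(\chi-\hat u)1_{\Omega(x)},\qquad G=(Q(x)\cap F)\setminus(E\cup\Omega(x)).$$
By (i), at most $\kappa L+O(\varepsilon L)$ edges join $G$ to $Q(x)\setminus G$. The latter set has at most $\kappa L+O(\varepsilon L)$ points on each line. So Lemma 2.3 applies for small $\varepsilon$. It gives $v^*\equiv v$, supported in $G$, with
$$\|v^*\|_\infty\lesssim\varepsilon,\qquad P(v-v^*)\lesssim L+\varepsilon^3P_I(\hat u). \tag{10}$$
Replace $\hat u$ by $\hat u+v-v^*$. This installs $\chi$, leaves the earlier pads intact, and preserves all line sums. Outside the pads only points of $F$ are changed, each at most $k$ times and each time by $O(\varepsilon)$. Their initial values lie in $[\frac1{12},\frac{11}{12}]$, so $\hat u$ stays in $[0,1]$.

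Let $\Psi$ be the sum of $P(u')$ and the variations of all increments $v-v^*$. Define $\Psi_I$ in the same way with $P_I$ in place of $P$. Then $P_I(\hat u)\le\Psi_I$ at all times, and $\sum_I\Psi_I\lesssim\Psi$. There are at most $1/\varepsilon$ increments for each band, so (10) gives
$$\Psi\le P(u')+O(N/\varepsilon)+O(\varepsilon^2)\Psi.$$
We now fix $\varepsilon$, depending only on $D$, small enough for all the preceding requirements and to make the last term at most $\Psi/2$. The final function $u''$ then satisfies $u''\equiv u$ and $P(u'')\le\Psi\lesssim\Theta_0$.

*Step 3: Rounding and absorbing.* Consider the band system formed by the subbands and the single lines. The function $u''$ is binary on the pads, and it equals $u'$ outside $F$ and the pads. Hence $\mu_{u''}\le\mu_{u'}+1_F$. By (8) and Lemma 2.1,
$$\sum_J\frac{\mu_{u''}(J)}{|J|}\lesssim\sum_Ia_I+|B|+N\lesssim\Theta_0.$$

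Apply Proposition 3.2 to $u''$ and this system. The resulting $w$ has cost $O(\Theta_0)$ and still carries the pattern of every pad. The errors $e_J$ vanish on the single lines. For each subband $J$, replace the pattern $\chi$ of its pad by $\chi_{e_J}$, as in Proposition 4.2. The pads are disjoint, so we obtain $w':\Gamma\to[0,1]$ with
$$w'\equiv u,\qquad c(w')\lesssim c(w)+\sum_J\big(\operatorname{var}(e_J)+|J|\big)\lesssim\Theta_0.$$

*Step 4: The remaining fractional entries.* Let $X_0$ be a (0,1)-matrix nearest to $w'$. Then $\|w'-X_0\|$ and $P(X_0)$ are $O(\Theta_0)$. The function $y\mapsto\|y-X_0\|$ is affine on the polytope
$$\{y\in[0,1]^\Gamma:\ y\equiv u\}.$$
Let $y$ be a vertex that minimizes it. Then $\|y-X_0\|\lesssim\Theta_0$. There are $O(N)$ equations, so $y$ has $O(N)$ fractional entries.

We finish with the argument of Beck and Fiala [4]. As long as fractional entries remain, they outnumber the lines that contain more than $k$ of them. We can therefore move the fractional entries, preserving the sums on those lines, until one more entry becomes 0 or 1. When a line ceases to be preserved it has at most $k$ fractional entries, and each of these ends at distance less than 1 from its value at that time. The final matrix $X$ thus has all errors less than $k$. Moreover $\|X-y\|\lesssim N$, so
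$$P(X)\le P(X_0)+4\|X-X_0\|\lesssim\Theta_0.$$

*Running time.* For fixed $D$, each threshold, shift and position is chosen from polynomially many candidates. Each average has polynomially many distinct terms. The polynomial identities in Lemma 4.1 form a fixed finite list. The linear programs have polynomial size, and their constraint matrices have integer entries bounded by $N^{O(1)}$. Previously computed fractions occur only on their right-hand sides, so each program adds only polynomially many bits to a common denominator. The same is true of each use of Lemma 2.3, which divides only by integers bounded by $N^{O(1)}$. The weighted averages of Proposition 2.4 are used once for each band and are not nested. There are polynomially many operations in all, so the algorithm runs in polynomial time. □

**Remark.** Both terms in the perimeter bound are needed. Let $m=n\ge k$, and let $D$ contain the two coordinate directions. The constant matrix $u=k/n$ has $P(u)=4k$. Any $X$ with errors less than $k$ has a one in every row and column, so $P(X)\ge4n$. On the other hand, if the rows of $u$ are alternately full and empty, any such $X$ has $P(X)\ge(n-1)(n-2k)$, which is of the order of $P(u)$.

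## 6. Consequences

We return to the optimization problem of [6,7]. For given line sums, let $P^*$ be the least perimeter of a (0,1)-matrix that has exactly these sums. Let $v^{RI}$ be the value of the linear relaxation, that is, the maximum of $f$ over the $[0,1]$-valued solutions.

**Corollary 6.1.** *Let $D$ be fixed and contain the two coordinate directions. Suppose that the given line sums are those of some (0,1)-matrix without a zero row or column. In polynomial time one can find a (0,1)-matrix $X$ that fits every line sum to within $k-1$ and satisfies*
$$P(X)=O(P^*),\qquad f(X)\ge v^{RI}-O(P^*).$$
*If some exact solution has at most $r$ runs in each row and column, then $X$ has $O(r(m+n))$ runs in all, and $f(X)\ge v^{RI}-O(r(m+n))$.*

**Proof.** Solve the relaxation and apply Theorem 5.1 to an optimal solution $u$. By (1), $P(u)\le P^*$. Every row and column of an exact solution contains a run, so $2N\le P^*$. This gives the perimeter bound. The errors are integers less than $k$ in absolute value. The matrix $X$ has at least $\tau-km$ ones and $v^{RI}\le2\tau$, so the bound on $f(X)$ follows from (1). Under the last assumption $P^*\le2rN$. □

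The case $r=1$ is that of hv-convex data. For row and column sums alone, the vertex in Step 4 is integral by total unimodularity, and the sums are met exactly. The method also applies when each line sum is only known to lie in an interval. We then minimize $P$ under the interval constraints before rounding.

In Theorem 5.1 the errors do not grow with the size of the grid, so they disappear in the continuous limit. We write $\operatorname{TV}(u)$ for the total variation of a function on $\mathbb R^2$.

**Corollary 6.2.** *Let $D$ be as in Theorem 5.1. Let $u:\mathbb R^2\to[0,1]$ have bounded variation and vanish outside $[0,1]^2$. There is a measurable set $E\subseteq[0,1]^2$, of perimeter $O(\operatorname{TV}(u)+1)$, such that $1_E$ and $u$ have the same integral along almost every line in each direction of $D$.*

**Proof.** Let $u_n$ be the matrix of averages of $u$ over the cells of the $n\times n$ subdivision of the square. The inequality $\|u(\cdot+h)-u\|_{L^1}\le|h|\operatorname{TV}(u)$ gives $P(u_n)\le2n\operatorname{TV}(u)$. Round $u_n$ to $X_n$ by Theorem 5.1, and let $E_n$ be the union of the cells where $X_n=1$. Its perimeter is $P(X_n)/n\lesssim\operatorname{TV}(u)+1$.

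A sequence of sets with bounded perimeters in a bounded region has a subsequence that converges in $L^1$, and perimeter is lower semicontinuous under this convergence [1, Chapter 3]. Let $E$ be such a limit. It satisfies the perimeter bound.

Let $\psi:\mathbb R\to\mathbb R$ be continuous. There are $O(n)$ lines, each with error less than $k$, so
$$n^{-2}\sum_x(X_n-u_n)(x)\,\psi(\pi_i(x)/n)\longrightarrow0.$$
By uniform continuity on bounded intervals, $\int(1_E-u)\,\psi\circ\pi_i=0$. Since $\psi$ is arbitrary, the projections of $1_E$ and $u$ in direction $i$ agree almost everywhere. □

## 7. Conclusions

We have shown that, for any fixed set of lattice directions in the plane, a fractional solution can be made binary with bounded errors in the line sums and with perimeter $O(P(u)+m+n)$. For consistent data that include positive row and column sums, the linear relaxation of Dahl and Flatberg therefore leads to a constant-factor approximation of the minimum perimeter, with error at most $k-1$ on each line. This holds also for three or more directions, where finding any exact solution is NP-hard.

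The constant produced by the proof is large, and we have not implemented the algorithm. We do not know the best dependence of $C_D$ on the directions, or whether it can be bounded in terms of $k$ alone. The shrinking step of Lemma 4.1 uses the arithmetic of the lattice, and we leave open whether Corollary 6.2 holds for arbitrary real directions.
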